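# THE EFFICIENCY LOSS OF NERCOME UNDER A REGULAR SPECTRUM: AVERAGING OVER SPLITS SQUARES THE RATE

Claude

*Autonomous unpublished manuscript*

The covariance matrix estimator NERCOME takes eigenvectors from $n-k$ observations, takes eigenvalues from the other $k$, and averages over $M$ such splits. Lam (2016) showed, without a rate, that it is asymptotically as efficient as an ideal estimator. We obtain the rate when $p/n\to c\in(0,\infty)\setminus\{1\}$ and $n^a\le k\le n^{1-a}$ for some $a>0$. The data are generated from independent components with moments of all orders, the population covariance matrix is well conditioned with a regular, nondegenerate spectrum, and bases of null spaces are drawn at random. With $r_n=1/k+k/n$, the efficiency loss for random or disjoint splits is $O_P(r_n/M+n^\varepsilon r_n^2)$ for every $\varepsilon>0$, under both the Frobenius and the inverse Stein's loss. For independent random splits and the Frobenius risk, we identify the constants in the first term. If the data are also Gaussian, neither term can be improved by a power of $n$. In that case $k\asymp M\asymp n^{1/2}$ gives the order $n^{-1+o(1)}$, the best possible for a rotation-equivariant estimator.

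*Key words and phrases.* Covariance matrix, data splitting, cross-validation, nonlinear shrinkage, eigenvector overlaps.

## 1. Introduction

Many statistical procedures need a covariance or precision matrix as an input. When the dimension $p$ is comparable to the sample size $n$, the sample covariance matrix serves poorly, because its eigenvalues are too dispersed. One remedy is to assume a structure, such as bandedness [Bickel and Levina (2008)] or a factor model [Fan, Liao and Mincheva (2013)]. Another, going back to Stein (1986), keeps the sample eigenvectors and corrects the eigenvalues. Ledoit and Péché (2011) found the limit of the best correction, and Ledoit and Wolf (2012) showed how to estimate it.

Data splitting gives a correction that needs no limiting formula [Abadir, Distaso and Žikeš (2014), Bartz (2016)]. The version called NERCOME is due to Lam (2016). His Theorem 5 states that its efficiency loss, relative to an ideal estimator that knows the population covariance matrix, tends to zero. His Theorem 6 extends efficiency to an average over finitely many splits, which is the estimator used in practice. Neither theorem gives a rate, so they do not say what averaging gains or how many splits are needed.

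Later work is more quantitative. Lamrani, Bongiorno and Potters (2025) computed the risk of one split for Gaussian data with an inverse Wishart population, and found the best validation size to be of order $n^{1/2}$. Lamrani, Collins and Bouchaud (2025) studied one split for non-Gaussian data. Under regularity of the spectrum, Ding, Li and Yang (2024) and Lin and Pan (2024) proved that the individual ideal eigenvalues converge. The latter paper also shows, for $p<n$, that an estimator built from the empirical Stieltjes transform has normalized excess Frobenius loss at most $n^{-1+\varepsilon}$. We know of no rate for averaged NERCOME.

We work under the same kind of regularity. We assume independent components with all moments, a well-conditioned population matrix with a nondegenerate limiting spectrum, $p/n\to c\ne1$, and validation sets of size $n^a\le k\le n^{1-a}$. Section 2 gives the details. These conditions on the data are stronger than those of Lam (2016), who needs twenty moments and no regularity. Put $r_n=1/k+k/n$.

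Our first result is that the efficiency loss of an average over $M$ random or disjoint splits is $O_P(r_n/M+n^\varepsilon r_n^2)$, for both loss functions in Lam (2016). Here $M$ is arbitrary and $p$ may exceed $n$. For $k\asymp n^{1/2}$, averaging improves the order from $n^{-1/2}$ to $n^{-1+\varepsilon}$, although any two training sets share almost all of their observations.

Our second result gives the exact constants in the term $r_n/M$, for the Frobenius risk and independent splits. Our third gives lower bounds for this risk when the data are Gaussian. For Gaussian data and independent splits, they determine the excess risk up to a factor $n^{o(1)}$ for every $k$ in the above range and every $M$.

Section 2 sets out the assumptions and the known results that we use. Section 3 states the theorems and discusses the choice of $k$ and $M$. Section 4 gives the main step, a bound on the correlation between two splits. Section 5 concludes, and the longer proofs are in the Appendix.

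## 2. The setting and some known results

Let $y_1,\dots,y_n$ be independent and identically distributed $p$-vectors with mean zero and covariance matrix $\Sigma$, whose eigenvalues are $\tau_1,\dots,\tau_p$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

### 2.1. The estimator

For $J\subset\{1,\dots,n\}$, let $S_J=n^{-1}\sum_{j\notin J}y_jy_j^T$, and put $S=S_\emptyset$. If $u_1,\dots,u_p$ are orthonormal eigenvectors of $S_J$, define
$$\Pi_J(A)=\sum_{i=1}^p(u_i^TAu_i)\,u_iu_i^T .$$
In an eigenspace of dimension greater than one, such as the null space when $p>n$, the basis is drawn uniformly at random, afresh for each split.

Let $m=n-k$. For validation sets $J,J_1,\dots,J_M$ of size $k$, put
$$\hat\Sigma_J=\Pi_J\Big(\frac1k\sum_{j\in J}y_jy_j^T\Big),\qquad \hat\Sigma_{m,M}=\frac1M\sum_{s=1}^M\hat\Sigma_{J_s},\qquad \hat\Sigma_{\rm Ideal}=\Pi_\emptyset(\Sigma).$$
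The second matrix is NERCOME. As in Lam (2016), the efficiency loss is
$$EL(\Sigma,\hat\Sigma)=1-\frac{L(\Sigma,\hat\Sigma_{\rm Ideal})}{L(\Sigma,\hat\Sigma)}.$$
Here $L$ is the Frobenius loss $\|\hat\Sigma-\Sigma\|_F^2$ or the inverse Stein's loss $\operatorname{tr}(\Sigma\hat\Sigma^{-1})-\log\det(\Sigma\hat\Sigma^{-1})-p$.

### 2.2. Assumptions

For a sample size $N$ and $z\in\mathbb C^+$, let $\mathfrak m=\mathfrak m_N(z)\in\mathbb C^+$ solve the equation of Marčenko and Pastur (1967),
$$z=-\frac1{\mathfrak m}+\frac1N\sum_{l=1}^p\frac{\tau_l}{1+\mathfrak m\tau_l}.\tag{2.1}$$
It is the Stieltjes transform of a probability measure $\varrho_N$, and it extends continuously to $(0,\infty)$. The set $\mathcal S_N=\operatorname{supp}\varrho_N\cap(0,\infty)$ is a finite union of intervals, whose endpoints are called edges.

(A1) $y_j=\Sigma^{1/2}\mathbf z_j$, where the entries of $\mathbf z_j$ are independent and identically distributed with mean 0 and variance 1. Each of their moments is bounded uniformly in $n$.

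(A2) $p/n\to c\in(0,\infty)\setminus\{1\}$. The matrix $\Sigma$ is nonrandom, and the $\tau_l$ lie in a fixed compact subset of $(0,\infty)$. Their empirical distribution converges to a law $H$ that is not a point mass.

(A3) $n^a\le k\le n^{1-a}$ for a fixed $a>0$. The sets $J_s$ are independent of the data, and $\mathbb E|J_s\cap J_t|\le k^2/n$ for $s\ne t$.

(A4) The following hold uniformly in large $n$ and $m\le N\le n$. The edges are bounded away from zero and from each other. At each edge $e$, $\min_l|1+\mathfrak m_N(e)\tau_l|$ is bounded away from zero. For every fixed $\kappa>0$, the density of $\varrho_N$ is bounded away from zero at the points of $\mathcal S_N$ at distance at least $\kappa$ from the edges.

Assumption (A3) allows independent uniformly distributed sets, uniformly chosen distinct sets, and the disjoint sets of $K$-fold cross-validation. Assumption (A4) is the regularity condition of Knowles and Yin (2017), Definition 2.7. It excludes spikes. It holds, for example, if $H$ has a density bounded above and below on an interval containing all the $\tau_l$; see their Examples 2.8 and 2.9.

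### 2.3. Results from random matrix theory

The letters $C$ and $c_0$ denote positive constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\varepsilon Y$ w.o.p. for every $\varepsilon>0$. Such bounds are uniform in the indices involved. They pass to moments, with a factor $n^\varepsilon$, when the variables have polynomially bounded moments. This is the case whenever we take expectations.

Put $\xi_j=y_jy_j^T-\Sigma$. For a matrix $A$ independent of $y_j$, Lemma B.26 of Bai and Silverstein (2010) gives
$$\mathbb E\big(|\langle\xi_j,A\rangle|^q\mid A\big)\le C_q\|A\|_F^q,\qquad q\ge2.\tag{2.2}$$
In particular, $v^Ty_j\prec\|v\|$ when $v$ is independent of $y_j$.

Let $\lambda_1\ge\dots\ge\lambda_p$ and $u_i$ be the eigenvalues and eigenvectors of $N^{-1}\sum_{j\le N}y_jy_j^T$, where $m\le N\le n$. The empirical distribution of the $\lambda_i$ converges to a law $F$, and $\varrho_N$ converges to a law that equals $cF$ on $(0,\infty)$. By Theorem 4 of Ledoit and Péché (2011), for bounded continuous $g$,
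$$\frac1p\sum_i(u_i^T\Sigma u_i)\,g(\lambda_i)\to\int g\,\delta\,dF\quad\text{in probability}.\tag{2.3}$$
Here $\delta$ is their nonlinear shrinkage function, displayed in (2.7) of Lam (2016).

For $i\le\min(p,N)$, define $\gamma_i$ by $\varrho_N([\gamma_i,\infty))=(i-1/2)/N$. Rank the quantiles in each component of $\mathcal S_N$ from both ends, and let $\mathfrak n_i$ be the smaller rank of $\gamma_i$. We use three facts that hold under our assumptions.

(K1) On $\mathcal S_N$, the density of $\varrho_N$ is comparable to the square root of the distance to the nearest edge. At an edge $e$, the right side of (2.1) has zero derivative at $\mathfrak m_N(e)$, and its second derivative there is bounded away from zero [Knowles and Yin (2017), Lemma 2.5 and Appendix A].

(K2) $\lambda_i-\gamma_i\prec N^{-2/3}\mathfrak n_i^{-1/3}$ [Knowles and Yin (2017), Theorem 3.12].

(K3) $u_i^T\Sigma u_i-\delta_N(\gamma_i)\prec N^{-1/6}\mathfrak n_i^{-1/3}$, where $\delta_N(\lambda)=1/(\lambda|\mathfrak m_N(\lambda)|^2)$ [Lin and Pan (2024), Corollary 2.3, with $D_1=\Sigma$].

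The centering in the last reference is $(N\gamma_i)^{-1}\sum_l\tau_l^2|1+\mathfrak m_N(\gamma_i)\tau_l|^{-2}$. Taking imaginary parts in (2.1) shows that it equals $\delta_N(\gamma_i)$.

## 3. The rate of the efficiency loss

Recall that $r_n=1/k+k/n$. The number of splits $M$ may depend on $n$ in any way.

**THEOREM 1.** *Let* (A1) *to* (A4) *hold, and fix $\varepsilon>0$. For both the Frobenius and the inverse Stein's loss,*
$$EL(\Sigma,\hat\Sigma_{m,M})=O_P\Big(\frac{r_n}{M}+n^\varepsilon r_n^2\Big).$$
*If $M$ grows at most polynomially in $n$, then also, almost surely, $|EL(\Sigma,\hat\Sigma_{m,M})|\le n^\varepsilon r_n$ for all large $n$.*

One split pays $1/k$ for the noise in the validation set and $k/n$ for the observations withheld from the eigenvectors. The theorem says that enough averaging squares both costs, up to the factor $n^\varepsilon$.

### 3.1. The leading constants

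Define the excess Frobenius risk
$$\mathcal R(\hat\Sigma)=p^{-1}\mathbb E\big(\|\hat\Sigma-\Sigma\|_F^2-\|\hat\Sigma_{\rm Ideal}-\Sigma\|_F^2\big).$$
The ideal loss is of order $p$ by (A.13) below, so $\mathcal R$ is on the same scale as $EL$. Put
$$\alpha=2\int\delta^2\,dF,\qquad \beta=c\iint\Big(\frac{\delta(\lambda)-\delta(\mu)}{\lambda-\mu}\Big)^2\lambda\,\delta(\mu)\,dF(\lambda)\,dF(\mu),$$
where the last integrand is zero at $\lambda=0$.

**THEOREM 2.** *Let* (A1) *to* (A4) *hold, with $J_1,\dots,J_M$ independent and uniformly distributed. Then $0<\alpha,\beta<\infty$, and for every $\varepsilon>0$,*
$$\mathcal R(\hat\Sigma_{m,M})=\frac{1+o(1)}M\Big(\frac\alpha k+\frac{\beta k}n\Big)+O(n^\varepsilon r_n^2).$$

For one split of Gaussian data, the term $\alpha/k$ appears in Proposition 3.1 of Lamrani, Bongiorno and Potters (2025).

### 3.2. Lower bounds

Call a possibly randomized estimator rotation-equivariant if, for each orthogonal $O$, replacing every $y_j$ by $Oy_j$ changes $\hat\Sigma$ into $O\hat\Sigma O^T$ in law. NERCOME has this property.

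**THEOREM 3.** *Let* (A1) *to* (A4) *hold and let the data be Gaussian. Fix $\varepsilon>0$. For all large $n$:*

(i) $\mathcal R(\hat\Sigma_{m,M})\ge n^{-\varepsilon}r_n^2$, *whatever the value of $M$;*

(ii) $\mathcal R(\hat\Sigma)\ge c_0/n$ *for every rotation-equivariant estimator $\hat\Sigma$.*

Part (i) shows that the term $r_n^2$ cannot be removed by further averaging. Part (ii) is a Cramér–Rao bound, included as a benchmark. Latimer and Robinson (2023) conjectured an optimality statement of this kind for the minimum variance loss.

### 3.3. Choosing the validation size and the number of splits

**COROLLARY 4.** *Under the assumptions of Theorem 2, with Gaussian data,*
$$\mathcal R(\hat\Sigma_{m,M})=n^{o(1)}(r_n/M+r_n^2).$$
*The optimal order $n^{-1+o(1)}$ is attained if and only if $k=n^{1/2+o(1)}$ and $M\ge n^{1/2-o(1)}$.*

*Proof.* Theorem 2 gives the upper bound. It also gives the lower bound when $r_n/M\ge n^{2\varepsilon}r_n^2$, and Theorem 3(i) covers the other case. The last claim follows because $r_n\ge2n^{-1/2}$, and $r_n=n^{-1/2+o(1)}$ exactly when $k=n^{1/2+o(1)}$. $\square$

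This supports the validation size $k\asymp n^{1/2}$ suggested by Lam (2016), but shows that $M$ has to grow. For such $k$ and $M\le n^{1/2-\varepsilon}$, the first term in Theorem 2 dominates. It is smallest at $k\sim(\alpha n/\beta)^{1/2}$, where the excess risk is asymptotic to $2(\alpha\beta)^{1/2}/(Mn^{1/2})$.

For $K$-fold cross-validation, $M=K=n/k$. Theorem 1 then gives $EL=O_P(n^\varepsilon(K/n+1/K)^2)$ for $n^a\le K\le n^{1-a}$.

## 4. Why averaging removes the noise

The validation noise of a split is
$$W_J=\hat\Sigma_J-\Pi_J(\Sigma)=\frac1k\sum_{j\in J}\Pi_J(\xi_j).$$
Its mean square is of order $p/k$. We need to show that two such matrices are almost uncorrelated.

Kale, Kumar and Vassilvitskii (2011) and Kumar et al. (2013) bound the covariance of two folds by the effect of one observation on the fitted rule. Sample eigenvectors are too sensitive for this to be useful directly. We apply their idea to a conditional mean of $\Pi_J$, and show that sensitivity of the eigenvectors makes this mean stable. The following proposition measures that sensitivity.

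**PROPOSITION 5.** *Let* (A1) *to* (A4) *hold, and let $u_i$ be the sample eigenvectors of $y_1,\dots,y_m$. Let $1\le t\le m$, and let the real unit vector $v$ be determined by $y_1,\dots,y_{m-t}$ and independent randomness. Then*
$$(v^Tu_i)^2\prec\frac1t\Big(\frac m{\mathfrak n_i}\Big)^{2/3}\quad\text{for }i\le\min(p,m),\qquad (v^Tu_i)^2\prec\frac1n\quad\text{for }i>m.$$

Related results include the noise sensitivity of the top eigenvector [Bordenave, Lugosi and Zhivotovskiy (2020), Wang (2022)], mean overlaps of correlated matrices [Bun, Bouchaud and Potters (2018)], and decorrelation for deformed Wigner matrices [Cipolloni et al. (2024)]. The monotonicity in the next proof is of the kind used by Chatterjee (2014) and by Bordenave, Lugosi and Zhivotovskiy (2020).

**LEMMA 1.** *Let* (A1) *to* (A4) *hold. For two splits with fixed validation sets $J$ and $J'$, every $\varepsilon>0$ and large $n$,*
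$$|\mathbb E\langle W_J,W_{J'}\rangle|\le Cpk^{-2}\big(|J\cap J'|+n^\varepsilon\big).$$

*Proof.* Let $\Pi$ be the map built from the training sample $y_1,\dots,y_m$. It is an orthogonal projection on the space of symmetric matrices, and we measure it in the Hilbert–Schmidt norm. Put
$$\mathcal P_s=\mathbb E(\Pi\mid y_1,\dots,y_s),\qquad \Phi(t)=\mathbb E\|\mathcal P_{m-t}\|_{HS}^2 .$$
Then $\Phi(0)\le p$. Let $u'_l$ be the eigenvectors obtained when the last $t\ge1$ observations are replaced by independent copies. Proposition 5 applies with $v=u_l'$. Since $\sum_i\mathfrak n_i^{-2/3}\le Cn^{1/3}$,
$$\Phi(t)=\mathbb E\sum_{i,l}(u_i^Tu'_l)^4\le\mathbb E\sum_i\max_l(u_i^Tu_l')^2\le n^{1+\varepsilon}/t .$$

Martingale increments are orthogonal, so
$$a_t:=\mathbb E\|\mathcal P_{m-t+1}-\mathcal P_{m-t}\|_{HS}^2=\Phi(t-1)-\Phi(t).$$
By symmetry, integrating $\mathcal P_s-\mathcal P_{s-1}$ over $y_1$ gives a copy of $\mathcal P_{s-1}-\mathcal P_{s-2}$. Jensen's inequality therefore shows that $a_t$ is nonincreasing. Hence
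$$a_t\le\frac2t\,\Phi(\lfloor t/2\rfloor)\le Cn^{1+\varepsilon}/t^2.\tag{4.1}$$

Now write $k^2\,\mathbb E\langle W_J,W_{J'}\rangle$ as the sum of $\mathbb E\langle\Pi_J\xi_j,\Pi_{J'}\xi_l\rangle$ over $j\in J$ and $l\in J'$. A term with $j=l$ is at most $Cp$ in absolute value, by (2.2). A term with $j\neq l$ vanishes if either index lies in $J\cap J'$, as is seen by integrating over that observation.

There remain $t^2$ terms, where $t=|J\setminus J'|$. For one of them, condition on $y_j$, $y_l$ and the $m-t$ common training observations. The two factors are then independent. Their means are $\mathcal Q(y_l)\xi_j$ and $\mathcal Q(y_j)\xi_l$, where $\mathcal Q(y)$ is $\mathcal P_{m-t+1}$ evaluated at the common observations and $y$.

Put $\mathcal Q^\circ(y)=\mathcal Q(y)-\mathcal P_{m-t}$. Integration over $y_l$ shows that we may replace $\mathcal Q(y_l)$ by $\mathcal Q^\circ(y_l)$. Integration over $y_j$ then does the same for $\mathcal Q(y_j)$. By the Cauchy–Schwarz inequality and (2.2), the term is bounded by
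$$\mathbb E\|\mathcal Q^\circ(y_l)\xi_j\|_F^2\le C\,\mathbb E\|\mathcal Q^\circ(y_l)\|_{HS}^2=Ca_t .$$
By (4.1), these terms total at most $Cn^{1+\varepsilon}$. $\square$

## 5. Conclusion

Under (A1) to (A4), averaging changes the order of the efficiency loss of NERCOME. About $n^{1/2}$ splits, each with about $n^{1/2}$ validation observations, bring it down to $n^{-1+\varepsilon}$ for both the covariance and the precision matrix. For Gaussian data and the Frobenius risk, this is optimal up to the factor $n^\varepsilon$.

We have not removed that factor, and we have no lower bound for the inverse Stein's loss. Irregular spectra, factor models, the case $c=1$ and a data-driven choice of $k$ are not covered.

## APPENDIX: PROOFS

With $w=w_N(z)=-1/\mathfrak m_N(z)$ and $\theta=n/N$, equation (2.1) reads
$$z=\psi_\theta(w):=w+\frac\theta n\sum_l\frac{\tau_lw}{w-\tau_l}.$$
Put $Q(w)=N^{-1}\sum_l\tau_l^2|w-\tau_l|^{-2}$. Then $\operatorname{Im}\psi_\theta(w)=(1-Q(w))\operatorname{Im}w$, so $Q(w_N(z))\le1$. The Cauchy–Schwarz inequality now gives $|w_N(z)-z|\le C$. Also $|\psi_\theta(w)|\le C|w|$ for small $w$. Hence $|w_N(z)|\asymp1$ whenever $|z|\asymp1$.

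Resolvent bounds proved for each $z$ hold simultaneously over the sets of $z$ that we use, by a union bound over a polynomially fine grid.

### A.1. Sensitivity of the eigenvectors

We use the method of characteristics. See von Soosten and Warzel (2019), and Ma and Misiakiewicz (2026) for sample covariance matrices. Our time variable is the number of observations, as in Marčenko and Pastur (1967). The first claim below is a local law of a known type. We prove it because the second claim needs it along the whole path.

**LEMMA 2.** *Let $m\le N\le n$, $|z|\asymp1$ and $\eta=\operatorname{Im}z>0$. Put $b=-z\mathfrak m_N(z)$ and $\nu=-\operatorname{Im}b$, and suppose that $N\eta\nu\ge N^\varepsilon$ for a fixed $\varepsilon>0$. Then $G=(N^{-1}\sum_{j\le N}y_jy_j^T-z)^{-1}$ satisfies*
$$N^{-1}\operatorname{tr}\Sigma G=1/b-1+O_\prec\big(1/(N\eta)\big).$$
*If the real unit vector $v$ is determined by $y_1,\dots,y_{N-t}$ and independent randomness, then $\operatorname{Im}v^TGv\le CN/(t\nu)$ w.o.p.*

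*Proof.* We have $|b|\asymp1$. Put $h_j=N^{-1/2}\mathbf z_j$ and, for $0\le s\le N$,
$$R_s=\Big(\sum_{j\le s}h_jh_j^T+\Big(1-\frac sN\Big)bI-z\Sigma^{-1}\Big)^{-1},\qquad \ell_s=(N-s)\nu+\frac{N\eta}{\|\Sigma\|}.$$
Then $R_N=\Sigma^{1/2}G\Sigma^{1/2}$. Equation (2.1) says that $N^{-1}\operatorname{tr}R_0=1/b-1$, whose imaginary part is $\nu/|b|^2$. Both $\ell_s$ and $\nu\ell_s$ are at least $c_0N^\varepsilon$. Comparison with an integral gives
$$\sum_{r\le s}\nu\ell_r^{-q}\le C_q\ell_s^{1-q}\quad(q>1),\qquad \sum_{r\le N}\nu/\ell_r\le C\log N.\tag{A.1}$$

Fix $s\ge1$, and write $h=h_s$ and $P=(R_s^{-1}-hh^T)^{-1}$. The matrix $P$ depends only on the earlier observations. For $A=R_s$ or $P$, the matrix $A^{-1}$ is complex symmetric with imaginary part at most $-(\ell_s/N)I$. Therefore
$$\|A\|\le N/\ell_s,\qquad A^*A\le(N/\ell_s)\operatorname{Im}A.\tag{A.2}$$
Since $R_{s-1}^{-1}=P^{-1}+(b/N)I$, we have $\|Px\|\le2\|R_{s-1}x\|$ for all $x$. With $\chi=(1+h^TPh)^{-1}$, the Sherman–Morrison formula gives
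$$R_s-R_{s-1}=\frac bNP^2-\chi Phh^TP-\frac{b^2}{N^2}PR_{s-1}P.\tag{A.3}$$

*The trace.* Put $\Delta_s=N^{-1}\operatorname{tr}(R_s-R_0)$. Let $\mathcal E_s$ be the event that $|\Delta_r|\le N^{\varepsilon/4}/\ell_r$ for all $r<s$. On this event, $|\Delta_{s-1}|$ is at most both $C\nu N^{-3\varepsilon/4}$ and $(\nu/\ell_s)^{1/2}$. By (A.2), $\|R_{s-1}\|_F^2\le CN^2\nu/\ell_s$. Hence
$$N^{-1}\operatorname{tr}(P-R_{s-1})=bN^{-2}\operatorname{tr}(PR_{s-1})=O(\nu/\ell_s).$$
Applying (A.2) to $P$, we find that $a_s=b^2N^{-2}\operatorname{tr}P^2$ satisfies
$$|a_s|\le|b|^2N^{-2}\|P\|_F^2\le(1+N^{-\varepsilon/2})\,\nu/\ell_s.\tag{A.4}$$

Define $e_1=h^TPh-N^{-1}\operatorname{tr}P$ and $e_2=N^{-1}(h^TP^2h-N^{-1}\operatorname{tr}P^2)$. Both are centered given the past. On $\mathcal E_s$, (2.2) bounds their conditional $L^q$ norms by $C_q(\nu/\ell_s)^{1/2}$ and $C_q\nu^{1/2}\ell_s^{-3/2}$, respectively. Expanding $\chi$ around $b$ gives
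$$\chi=b-b^2(\Delta_{s-1}+e_1)+O_\prec(\nu/\ell_s)=b+O_\prec\big((\nu/\ell_s)^{1/2}\big).\tag{A.5}$$
Taking the trace in (A.3), we obtain on $\mathcal E_s$
$$\Delta_s-\Delta_{s-1}=a_s\Delta_{s-1}+(a_se_1-be_2)+O_\prec(\nu/\ell_s^2).$$

The middle term, multiplied by the indicator of $\mathcal E_s$, is a martingale difference with $L^q$ norm at most $C_q\nu^{1/2}\ell_s^{-3/2}$. Apply Burkholder's inequality and (A.1). Then, w.o.p., for every $s$ for which $\mathcal E_s$ holds,
$$|\Delta_s|\le N^{\varepsilon/8}/\ell_s+\sum_{r\le s}|a_r||\Delta_{r-1}|.$$
Because $1+\nu/\ell_j=\ell_{j-1}/\ell_j$, (A.1) and (A.4) give $\prod_{r<j\le s}(1+|a_j|)\le2\ell_r/\ell_s$. The discrete Gronwall inequality now yields
$$|\Delta_s|\le\frac{N^{\varepsilon/8}}{\ell_s}\Big(1+4\sum_{r\le s}\frac\nu{\ell_r}\Big)\le\frac{N^{\varepsilon/4}}{\ell_s}.$$
By induction this holds for all $s\le N$, w.o.p. Since $\varepsilon$ may be decreased, the first claim follows.

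*The quadratic form.* Let $\tilde v=\Sigma^{-1/2}v$ and $q_s=\tilde v^TR_s\tilde v$, so that $\operatorname{Im}q_s>0$. For $s>N-t$, we may regard $v$ as part of the past. By (A.2), $\|P\tilde v\|^2/N\le4\operatorname{Im}q_{s-1}/\ell_s$. So (A.3) and (A.5) give
$$\frac{q_s-q_{s-1}}{\operatorname{Im}q_{s-1}}=-b\,\frac{(h^TP\tilde v)^2-N^{-1}\tilde v^TP^2\tilde v}{\operatorname{Im}q_{s-1}}+O_\prec(\nu^{1/2}\ell_s^{-3/2}).$$
The first term on the right is a martingale difference with $L^q$ norm at most $C_q/\ell_s$. Take imaginary parts and use $\log(1+x)\le x$, Burkholder's inequality and (A.1). This gives
$$\log\frac{\operatorname{Im}q_N}{\operatorname{Im}q_{N-t}}\le O_\prec\big((\nu\ell_N)^{-1/2}\big).$$
Thus $\operatorname{Im}v^TGv=\operatorname{Im}q_N\le2\operatorname{Im}q_{N-t}\le CN/(t\nu)$ w.o.p., by (A.2). $\square$

*Proof of Proposition 5.* Take $N=m$ and $z=\gamma_i+\mathrm i\eta$, where $\eta=N^{2\varepsilon-2/3}\mathfrak n_i^{-1/3}$ and $\varepsilon$ is small. By (K1),
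$$\nu=\int\frac{\eta\lambda}{|\lambda-z|^2}\,d\varrho_N(\lambda)\ge\frac{c_0}\eta\,\varrho_N([\gamma_i-\eta,\gamma_i+\eta])\ge c_0\Big(\frac{\mathfrak n_i}N\Big)^{1/3}.$$
So Lemma 2 applies. By (K2), $|\lambda_i-\gamma_i|\le\eta$ w.o.p., and then
$$(v^Tu_i)^2\le2\eta\operatorname{Im}v^TGv\le CN^{2\varepsilon}t^{-1}(N/\mathfrak n_i)^{2/3}.$$
For $i>m$, the vector $u_i$ is conditionally uniform on a sphere of dimension at least $c_0n$. Hence $(v^Tu_i)^2\prec1/n$. $\square$

### A.2. A smooth version of the ideal estimator

Write $T=\hat\Sigma_{\rm Ideal}$, $\mathcal S=\operatorname{supp}F$ and $\vartheta=(1+k^2/n)^{1/2}$. Note that $\vartheta^2+p/k^2\asymp pr_n^2$.

By (K1), every interval of fixed radius centered in $\mathcal S_N$ has $\varrho_N$-mass bounded below. Weak convergence then implies that $\mathcal S_N\to\mathcal S\setminus\{0\}$ in Hausdorff distance. The edges converge too, since they are separated. By (K2), for $|J|\le k$ the spectrum of $S_J$ lies within $o(1)$ of $\mathcal S$, w.o.p.

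**LEMMA 3.** *On a fixed complex neighborhood of $\mathcal S$ there are nonrandom analytic functions $f=f_n$, real on the real axis, with $c_0\le\operatorname{Re}f\le|f|\le C$, such that*
$$\|T-f(S)\|_F\prec1,\qquad \|\Pi_J(\Sigma)-f(S_J)\|_F\prec\vartheta\quad\text{for }|J|=k.$$
*They converge locally uniformly to a function that equals $\delta$ almost everywhere under $F$.*

*Proof.* We begin with a uniqueness statement. Suppose that $w\ne w'$ both solve $\psi_{n/N}(w)=\lambda$ and both have $Q\le1$. Subtracting the equations gives
$$N^{-1}\sum_l\frac{\tau_l^2}{(w-\tau_l)(w'-\tau_l)}=1.$$
This is a case of equality in the Cauchy–Schwarz inequality, and it forces $w'=\bar w$.

Fix $\lambda_0\in\mathcal S\setminus\{0\}$. If it is an interior point, put $w_0=w_n(\lambda_0)$. Then $\operatorname{Im}w_0\ge c_0$ and $Q(w_0)=1$, so
$$\operatorname{Re}\psi_1'(w_0)=\frac2n\sum_l\frac{\tau_l^2(\operatorname{Im}w_0)^2}{|w_0-\tau_l|^4}\ge c_0.$$
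If $\lambda_0$ is an endpoint, let $w_0$ be the value of $w_n$ at the edge that converges to it. By (A4) and (K1), $w_0$ is real and bounded away from the $\tau_l$, with $\psi_1'(w_0)=0$ and $|\psi''_1(w_0)|\ge c_0$.

In either case, take discs of a small fixed radius about $w_0$ and $\bar w_0$. Apply Rouché's theorem for complex $(z,\theta)$ in a fixed neighborhood of $(\lambda_0,1)$. It shows that $\psi_\theta(w)=z$ has exactly two roots in the union of the discs, counted with multiplicity, and none on its boundary. By the argument principle, their product $q(z,\theta)$ is analytic and bounded.

Now let $\theta=n/N$, and let $z=\lambda$ be interior to $\mathcal S_N$. If the two roots are nonreal, they are conjugate and have $Q=1$. If they are real, one of them has $1-Q=\psi_\theta'\ge0$. Since $w_N(\lambda)$ is nonreal, the uniqueness statement excludes the second case and gives $q(\lambda,n/N)=|w_N(\lambda)|^2=\lambda\delta_N(\lambda)$.

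Cover $\mathcal S\setminus\{0\}$ by finitely many small discs in $z$ of this kind. The local extensions of $\delta_N$ agree on overlaps by the identity theorem. So $\delta_N$ has a bounded analytic extension to a fixed neighborhood. Cauchy's estimate in $\theta$ gives $|\delta_m-\delta_n|\le Ck/n$ there.

If $c>1$, let $P_0$ be the projection on the null space for sample size $N$. Define $\delta_N$ near zero to be the constant $\mathbb E\operatorname{tr}(P_0\Sigma)/(p-N)$. Adding or deleting an observation changes $\operatorname{tr}(P_0\Sigma)$ by at most $\|\Sigma\|$, so again $|\delta_m-\delta_n|\le Ck/n$. The null space has dimension $p-N$ w.o.p. The bounded differences inequality and concentration on the sphere then give $u_i^T\Sigma u_i-\delta_N(0)\prec n^{-1/2}$ for $i>N$.

Together with (K2) and (K3), we obtain
$$\sum_i\big(u_i^T\Sigma u_i-\delta_N(\lambda_i)\big)^2\prec1+N^{-1/3}\sum_{i\le\min(p,N)}\mathfrak n_i^{-2/3}\le C.$$
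Take $f=\delta_n$, shrinking the neighborhood so that $\operatorname{Re}f\ge c_0$. The case $N=n$ is the first bound. The second follows from the case $N=m$, because the sample covariance matrix of the training set is $(n/m)S_J$ and $\delta_m(n\lambda/m)-f(\lambda)=O(k/n)$.

Finally, (2.3) and the first bound show that every subsequential limit of $f$ equals $\delta$ almost everywhere under $F$. Montel's theorem and the identity theorem give convergence. $\square$

Outside a fixed real neighborhood of $\mathcal S$, set $f=1$ on the real line. Functions of our matrices are then defined and bounded on the exceptional events as well. Put $D=f(S)$ and decompose
$$\hat\Sigma_J-D=W_J+V_J+E_J,\qquad V_J=f(S_J)-f(S),\quad E_J=\Pi_J(\Sigma)-f(S_J).\tag{A.6}$$
Here $\|E_J\|_F\prec\vartheta$. Conditioning on the training sample and using (2.2) also gives $\|\Pi_J\xi_j\|\prec1$ for $j\in J$, and $\|W_J\|\prec k^{-1/2}$.

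### A.3. The effect of withholding observations

Let $x_j=n^{-1/2}y_j$, and let $X_J$ have the columns $x_j$, $j\in J$. Write $G_J=(S_J-z)^{-1}$, $G_j=G_{\{j\}}$ and $G=G_\emptyset$. A prime indicates the argument $z'$.

Call a nonrandom function *admissible* if it is analytic and uniformly bounded on a fixed neighborhood of $\mathcal S$. For such $g$, w.o.p., $g(S_J)=-(2\pi\mathrm i)^{-1}\oint g(z)G_J\,dz$ along a fixed contour surrounding $\mathcal S$. On this contour, $\|G_J\|$ and $\|X_J\|$ are bounded w.o.p.

We first claim that, for admissible $g_1,g_2$, for $A\in\{I,\Sigma\}$ and for $K=g_1(S)Ag_2(S)$,
$$x_j^TKx_l=1_{\{j=l\}}\,n^{-1}\operatorname{tr}(KS)+O_\prec(n^{-1/2}).\tag{A.7}$$
It suffices to take $K=GAG'$. The factor $\chi_j=(1+x_j^TG_jx_j)^{-1}=1-x_j^TGx_j$ is bounded, and $G=G_j-\chi_jG_jx_jx_j^TG_j$. Thus
$$x_j^TKx_j=\chi_j\chi_j'\,x_j^TG_jAG_j'x_j .$$
Apply (2.2) to the three quadratic forms here. Replacing $G_j$ and $G_j'$ by $G$ and $G'$ in the normalized traces costs $O(1/n)$. So the diagonal terms differ from one another by $O_\prec(n^{-1/2})$, and their average is $n^{-1}\operatorname{tr}(KS)$. For $l\neq j$,
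$$x_j^TKx_l=\chi_j\big\{x_j^TG_jAG_j'x_l-\chi_j'(x_j^TG_jAG_j'x_j)(x_j^TG_j'x_l)\big\}\prec n^{-1/2},$$
because $x_j$ is independent of $G_j$, $G_j'$ and $x_l$. This proves (A.7).

Using the resolvent identity twice gives
$$V_J=-\frac1{2\pi\mathrm i}\oint f(z)\,GX_JC_JX_J^TG\,dz,\qquad C_J=I+X_J^TG_JX_J.\tag{A.8}$$
The matrix $C_J$ has bounded norm. By (2.2), it differs from $(1+n^{-1}\operatorname{tr}\Sigma G_J)I$ by $O_\prec(n^{-1/2})$ in each entry.

**LEMMA 4.** *For sets of size $k$,*
$$\langle V_J,V_{J'}\rangle\prec|J\cap J'|+k^2/n,\qquad \mathbb E\|V_J\|_F^2=(\beta+o(1))\,pk/n.$$

*Proof.* Put $A=X_J^TGG'X_{J'}$. By (A.8),
$$\langle V_J,V_{J'}\rangle=\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint f(z)f(z')\operatorname{tr}\big(C_J(z)AC_{J'}(z')A^T\big)\,dz\,dz'.$$
The trace is at most $C\|A\|_F^2$ in modulus, so (A.7) gives the first claim.

Take $J'=J$. Each of the four factors in the trace has bounded norm. Each is a multiple of the identity, up to an error of Frobenius norm $O_\prec(kn^{-1/2})$. Also $n^{-1}\operatorname{tr}\Sigma(G_J-G)=O(k/n)$. Replacing the factors one at a time gives
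$$k^{-1}\|V_J\|_F^2=\Xi+O_\prec\big((k/n)^{1/2}\big),$$
where $\Xi$ depends only on $S$ and is bounded w.o.p. The same computation for a single index gives $\|V_{\{1\}}\|_F^2=\Xi+O_\prec(n^{-1/2})$.

Let $(\lambda_i,u_i)$ and $(\mu_l,v_l)$ be the eigenpairs of $S$ and $S_{\{1\}}$. Since $(\lambda_i-\mu_l)u_i^Tv_l=(u_i^Tx_1)(v_l^Tx_1)$,
$$\|V_{\{1\}}\|_F^2=\sum_{i,l}\Big(\frac{f(\lambda_i)-f(\mu_l)}{\lambda_i-\mu_l}\Big)^2(u_i^Tx_1)^2(v_l^Tx_1)^2,$$
with the quotient read as a derivative when $\lambda_i=\mu_l$. For polynomials $g$, (A.7), (2.2) and (2.3) give, in probability,
$$x_1^Tg(S)x_1\to c\int\lambda g(\lambda)\,dF(\lambda),\qquad x_1^Tg(S_{\{1\}})x_1\to c\int g\,\delta\,dF .$$
By Lemma 3, the divided differences of $f$ are bounded and converge uniformly near $\mathcal S\times\mathcal S$. Hence $\Xi\to c\beta<\infty$ in probability, and the second claim follows. $\square$

We next treat the first-order term in the expansion of the loss. For $\varphi=1$ or $\varphi=1/f$, put
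$$B_K=\varphi(S_K)\{f(S_K)-\Sigma\}\varphi(S_K),\qquad B=B_\emptyset ,$$
where $K$ now denotes a set of indices.

**LEMMA 5.** *We have $\langle\hat\Sigma_J-D,B\rangle\prec\vartheta^2$ and $\|\Pi_JV_J\|\prec k/n$.*

*Proof.* By Lemma 3,
$$\operatorname{tr}(GBGS)=\langle SG^2\varphi(S)^2,D-T\rangle\prec n^{1/2}.$$
So (A.7) shows that all entries of $X_J^TGBGX_J$, including the diagonal ones, are $O_\prec(n^{-1/2})$. By (A.8),
$$\langle V_J,B\rangle\prec kn^{-1/2}+k^2/n\le2\vartheta^2.\tag{A.9}$$

Let $K$ be empty or consist of one element of $J$, and put $X=X_{J\setminus K}$. Then
$$G_K-G_J=-G_JX(I-X^TG_KX)X^TG_J.$$
Let $v,v'$ be bounded vectors determined by the training sample and its eigenbasis. They satisfy $\|X^TG_Jv\|^2\prec k/n$. Hence, for admissible $g$, the matrix $\Delta=g(S_K)-g(S_J)$ satisfies
$$v^T\Delta v'\prec k/n,\qquad\|\Delta v\|^2\prec k/n.\tag{A.10}$$
With $g=f$ and $K=\emptyset$, this proves the second claim.

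Now take $g=\varphi$, and let $u$ be one of the chosen eigenvectors of $S_J$. Then
$$u^T\{\varphi(S_K)\Sigma\varphi(S_K)-\varphi(S_J)\Sigma\varphi(S_J)\}u=2u^T\Delta\Sigma\varphi(S_J)u+u^T\Delta\Sigma\Delta u\prec k/n.$$
Using (A.10) also with $g=\varphi^2f$, we get $\|\Pi_J(B_K-B_J)\|\prec k/n$. Since $\Pi_JB_J=-\varphi(S_J)^2E_J$, it follows that
$$\|\Pi_JB_K\|_F\prec\vartheta.\tag{A.11}$$
In particular, $\langle E_J,B\rangle=\langle E_J,\Pi_JB\rangle\prec\vartheta^2$.

For the noise, write
$$\langle W_J,B\rangle=\frac1k\sum_{j\in J}\big\{\langle\Pi_J\xi_j,B-B_{\{j\}}\rangle+\langle\xi_j,\Pi_JB_{\{j\}}\rangle\big\}.\tag{A.12}$$
On the contour, $G-G_j$ has rank at most one and bounded norm. So $B-B_{\{j\}}$ has bounded trace norm, and the first term is $O_\prec(1)$. The matrix $\Pi_JB_{\{j\}}$ is independent of $y_j$, so the second term is $O_\prec(\vartheta)$ by (2.2) and (A.11). With (A.9), this accounts for all three parts of (A.6). $\square$

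### A.4. Proofs of Theorems 1 and 2

By Lemma 3 and (K2), w.o.p.,
$$p^{-1}\|T-\Sigma\|_F^2=p^{-1}(\|\Sigma\|_F^2-\|T\|_F^2)=L_0+o(1),\qquad L_0=\int\tau^2dH-\int\delta^2dF.\tag{A.13}$$
We claim that $L_0>0$. Since $T$ commutes with $S$, we have $\|S\Sigma-\Sigma S\|_F\le2\|S\|\|T-\Sigma\|_F$. On the other hand, by independence and (2.2),
$$\mathbb E\|S\Sigma-\Sigma S\|_F^2=\frac2n\mathbb E\big\{\|y_1\|^2\|\Sigma y_1\|^2-(y_1^T\Sigma y_1)^2\big\}=\frac2n\big\{\operatorname{tr}\Sigma\operatorname{tr}\Sigma^3-(\operatorname{tr}\Sigma^2)^2+o(p^2)\big\}.$$
This is at least $c_0p$ because $H$ is not a point mass, which proves the claim.

The eigenvalues of $T$ and $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. Hence the inverse Stein's loss of $T$ is at least $c_0\|T-\Sigma\|_F^2$. So $L(\Sigma,T)\ge c_0p$ w.o.p. for both losses.

*Proof of Theorem 1.* Let bars denote averages over the $M$ splits. Lemmas 1, 3 and 4, together with (A3), give
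$$\mathbb E\|\bar W\|_F^2\le\frac{Cp}{Mk}+\frac{Cp}n+\frac{Cn^\varepsilon p}{k^2},\qquad \mathbb E\|\bar V\|_F^2\le\frac{Ck}M+\frac{n^\varepsilon k^2}n,\qquad \mathbb E\|\bar E\|_F^2\le n^\varepsilon\vartheta^2 .$$
Hence, uniformly in $M$,
$$\mathbb E\|\hat\Sigma_{m,M}-D\|_F^2\le Cp\,(r_n/M+n^\varepsilon r_n^2).\tag{A.14}$$
By Lemma 5,
$$\mathbb E|\langle\hat\Sigma_{m,M}-D,B\rangle|\le n^\varepsilon\vartheta^2.\tag{A.15}$$

For the Frobenius loss, take $\varphi=1$. For any symmetric $A$,
$$L(\Sigma,A)-L(\Sigma,T)=\|A-D\|_F^2+2\langle A-D,B\rangle+\|D-T\|_F^2.\tag{A.16}$$

For the inverse Stein's loss, take $\varphi=1/f$. The gradient of $A\mapsto L(\Sigma,A)$ at $D$ is $D^{-1}(D-\Sigma)D^{-1}=B$. Its second derivative at $A$ in a direction $\Delta$ is
$$2\operatorname{tr}(\Sigma A^{-1}\Delta A^{-1}\Delta A^{-1})-\operatorname{tr}(A^{-1}\Delta A^{-1}\Delta).$$
This is $O(\|\Delta\|_F^2)$ on the convex set $\{A\ge c_0I\}$. Also $\langle T-D,B\rangle=O(\|T-D\|_F^2)$. Expanding both losses at $D$ therefore gives, on that set,
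$$|L(\Sigma,A)-L(\Sigma,T)|\le|\langle A-D,B\rangle|+C\|A-D\|_F^2+C\|T-D\|_F^2.\tag{A.17}$$

Since $\|W_J\|\prec k^{-1/2}$, each $\hat\Sigma_J$ is at least $\frac12(\min_l\tau_l)I$ w.o.p. By Markov's inequality, at least half of the $M$ splits have this property, w.o.p. The others are positive semidefinite. So (A.17) applies to $A=\hat\Sigma_{m,M}$.

By (A.14) to (A.17), the excess loss is $O_P(pr_n/M+n^\varepsilon pr_n^2)$ in both cases. For small $\varepsilon$ this is $o_P(p)$, while $L(\Sigma,T)\ge c_0p$. The first assertion follows.

For the second, (A.6) and Lemma 4 give $\|\hat\Sigma_J-D\|_F^2\prec p/k+k+\vartheta^2\le Cpr_n$. For polynomially many splits, this bound and Lemma 5 hold simultaneously w.o.p. Now use (A.16), (A.17) and the Borel–Cantelli lemma. $\square$

*Proof of Theorem 2.* By (A.15) and (A.16),
$$p\,\mathcal R(\hat\Sigma_{m,M})=\mathbb E\|\hat\Sigma_{m,M}-D\|_F^2+O(n^\varepsilon pr_n^2).$$
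For independent uniform splits,
$$\mathbb E\|\hat\Sigma_{m,M}-D\|_F^2=\frac1M\mathbb E\|\hat\Sigma_J-D\|_F^2+\Big(1-\frac1M\Big)\mathbb E\langle\hat\Sigma_{J_1}-D,\hat\Sigma_{J_2}-D\rangle .$$
The last expectation does not depend on $M$. Letting $M\to\infty$ in (A.14), with $n$ fixed, shows that it lies between $0$ and $Cn^\varepsilon pr_n^2$.

It remains to evaluate one split. Let $u_i$ be the eigenvectors of $S_J$, and let $\kappa_4$ be the fourth cumulant of an entry of $\mathbf z_1$. Then
$$k\,\mathbb E\|W_J\|_F^2=\mathbb E\sum_i\Big\{2(u_i^T\Sigma u_i)^2+\kappa_4\sum_l(\Sigma^{1/2}u_i)_l^4\Big\}.$$
By Proposition 5 with $t=m$, the terms with $\kappa_4$ total $O(n^\varepsilon)$. By Lemma 3, the others total $(\alpha+o(1))p$.

Lemma 4 gives $\mathbb E\|V_J\|_F^2$. By Lemma 5, $\langle W_J,V_J\rangle=\langle W_J,\Pi_JV_J\rangle\prec k^{1/2}$. Both $k^{1/2}$ and $\vartheta^2$ are smaller than $pr_n$ by a power of $n$. Hence
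$$\mathbb E\|\hat\Sigma_J-D\|_F^2=p(\alpha/k+\beta k/n)+o(pr_n).$$

Clearly $0<\alpha<\infty$. If $\beta=0$, then $\delta$ is constant almost everywhere under $F$. By (2.3), $p^{-1}\operatorname{tr}(S\Sigma)$ and $p^{-2}\operatorname{tr}S\operatorname{tr}\Sigma$ would then have the same limit. This means $\int\tau^2dH=(\int\tau\,dH)^2$, contrary to (A2). $\square$

### A.5. Proof of Theorem 3

Write $S=U\Lambda U^T$, with $U=(u_1,\dots,u_p)$ the basis that defines $T$. Let $\hat\Sigma$ be rotation-equivariant with finite risk, and put $\Sigma^*=\mathbb E(\hat\Sigma\mid S)$.

For Gaussian data, conditioning on $S$ amounts to multiplying $(y_1,\dots,y_n)$ on the right by a Haar orthogonal matrix. So $\Sigma^*$ is an equivariant function of $S$. It therefore has the form $\sum_i\phi_i(\Lambda)u_iu_i^T$. Jensen's inequality and orthogonality give
$$p\,\mathcal R(\hat\Sigma)\ge\mathbb E\|\Sigma^*-T\|_F^2.\tag{A.18}$$
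For NERCOME, exchangeability gives $\Sigma^*=\mathbb E(\hat\Sigma_J\mid S)$, whatever $M$ is.

*Part* (i): *the term $k^2/n^2$.* Let $\tilde S=k^{-1}\sum_{j\in J}y_jy_j^T$, so that $S=S_J+(k/n)\tilde S$. Then
$$\langle\hat\Sigma_J,S\rangle=\langle\tilde S,S_J\rangle+\frac kn\|\hat\Sigma_J\|_F^2,\qquad\langle T,S\rangle=\langle\Sigma,S\rangle.$$
Taking expectations,
$$\mathbb E\langle\Sigma^*-T,S\rangle=\frac kn\big(\mathbb E\|\hat\Sigma_J\|_F^2-\|\Sigma\|_F^2\big)=-\frac{kp}n(L_0+o(1)).$$
Since $\mathbb E\|S\|_F^2\le Cp$, the Cauchy–Schwarz inequality and (A.18) give $\mathcal R\ge c_0k^2/n^2$.

Fix a small $\varepsilon$. If $k\ge n^{1/2-\varepsilon}$, this is at least $c_0n^{-4\varepsilon}r_n^2$. That suffices, because $\varepsilon$ is arbitrary.

*Part* (i): *the term $1/k^2$.* Suppose now that $k<n^{1/2-\varepsilon}$, so that $\vartheta\le2$. Below, $\varepsilon'>0$ is arbitrarily small. Put $W^*=\mathbb E(W_J\mid S)$. Then
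$$\Sigma^*-T=W^*+\mathbb E(V_J+E_J\mid S)+D-T .$$
In this conditional mean, $V_J$ may be replaced by its average over all $J$. Lemmas 3 and 4 then show that $\mathbb E\|\Sigma^*-T-W^*\|_F^2\le n^{\varepsilon'}$. As $n^{1-\varepsilon}/k^2\ge n^\varepsilon$, it is enough to prove
$$\mathbb E\|W^*\|_F^2\ge n^{1-\varepsilon}/k^2.\tag{A.19}$$
We do this by showing that $W^*$ is correlated with fluctuations of the eigenvalues on a scale slightly larger than $k/n$.

Fix a compact interval $\mathcal I$ of positive length in the interior of $\mathcal S$. Put $\omega=n^{\varepsilon/4}$ and $\eta=\omega k/n$, and let $z=\lambda+\mathrm i\eta$ with $\lambda\in\mathcal I$. Lemma 2 applies with $N=n$ and $\nu\asymp1$.

Assume $1\in J$. The differences $G-G_1$ and $G_1-G_J$ have norm at most $2/\eta$, and ranks at most $1$ and $k$. Therefore
$$n^{-1}\operatorname{tr}\Sigma G_1=1/b-1+O_\prec\big(1/(n\eta)\big),\qquad n^{-1}\operatorname{tr}\Sigma G_J=1/b-1+O_\prec(1/\omega).\tag{A.20}$$
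Any resolvent $A$ at $z$ satisfies $\|A\|_F^2=\eta^{-1}\operatorname{Im}\operatorname{tr}A$. So $\|G_1\|_F^2\asymp\|G_J\|_F^2\asymp n/\eta$ w.o.p. Also $\|G_1-G_J\|_F^2\le4k/\eta^2$.

Let $Z$ be $\sum_i\log(\lambda_i-z)$ minus its mean. By (K1) and (K2), $Z\prec1$. Exchangeability and the Sherman–Morrison formula give
$$\mathbb E\,\langle W^*,G\rangle\bar Z=\mathbb E\,(Y_1-\chi_1Y_2)\bar Z,$$
where $Y_1=\langle\xi_1,\Pi_JG_1\rangle$ and $Y_2=x_1^TG_1(\Pi_J\xi_1)G_1x_1$.

Consider $Y_1$ first. Put $e=n^{-1}\langle\xi_1,G_1\rangle\prec(n\eta)^{-1/2}$. Adding $x_1x_1^T$ to $S_{\{1\}}$ changes the sum of logarithms by $\log(1+x_1^TG_1x_1)$. So (A.20) gives
$$Z=Z_0+be+O_\prec\big(1/(n\eta)\big),$$
where $Z_0$ does not depend on $y_1$. Since $\Pi_JG_J=G_J$, we have $\|\Pi_JG_1-G_1\|_F\le\|G_1-G_J\|_F$. Hence $Y_1=ne+O_\prec(k^{1/2}/\eta)$. As $Y_1$ is centered with respect to $y_1$,
$$\mathbb E\,Y_1\bar Z=\bar b\,n\,\mathbb E|e|^2+O(n^{\varepsilon'}\omega^{-1/2}/\eta).$$
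For Gaussian data, $n\,\mathbb E|e|^2=2n^{-1}\mathbb E\|\Sigma^{1/2}G_1\Sigma^{1/2}\|_F^2\ge c_0/\eta$.

Consider $Y_2$ next. We have $\|G_1x_1\|^2\prec1/\eta$ and $\|(G_1-G_J)x_1\|^2\prec1/(\omega\eta)$. So, with an error $O_\prec(\omega^{-1/2}/\eta)$, we may replace $Y_2$ by
$$x_1^TG_J(\Pi_J\xi_1)G_Jx_1=\frac1n\sum_i\frac{(g_i^2-d_i)g_i^2}{(\mu_i-z)^2}.$$
Here $(\mu_i,v_i)$ are the eigenpairs of $S_J$, $g_i=v_i^Ty_1$ and $d_i=v_i^T\Sigma v_i$.

Condition on these eigenpairs. By the Gaussian Poincaré inequality, the variance of the sum is at most $Cn^{-2}\sum_i|\mu_i-z|^{-4}\prec1/(n\eta^3)$. Its mean is $2n^{-1}\sum_id_i^2(\mu_i-z)^{-2}$. Now $|d_i-f(\lambda)|\le C|\mu_i-\lambda|+|v_i^TE_Jv_i|$. By the Cauchy–Schwarz inequality, the mean equals
$$2f(\lambda)\,n^{-1}\operatorname{tr}\Sigma G_J^2+O_\prec\big(\eta^{-1/2}+(n\eta^3)^{-1/2}\big).$$

Apply Cauchy's estimate to (A.20) on a circle of radius $\eta/2$ about $z$. It gives
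$$n^{-1}\operatorname{tr}\Sigma G_J^2=\frac{d}{dz}\frac1b+O_\prec\big(1/(\omega\eta)\big),\qquad\Big|\frac{d}{dz}\frac1b\Big|\le C/\eta.$$
Finally, $\chi_1=b+O_\prec((n\eta)^{-1/2})$, and both $\eta$ and $1/(n\eta)$ are at most $1/\omega$. Thus $\chi_1Y_2$ is within $n^{\varepsilon'}\omega^{-1/2}/\eta$ of a nonrandom number in $L^2$. Since $\mathbb EZ=0$ and $Z\prec1$, we get $\mathbb E\,\chi_1Y_2\bar Z=o(1/\eta)$.

We have shown that $|\mathbb E\langle W^*,G\rangle\bar Z|\ge c_0/\eta$. Hence
$$\mathbb E|\langle W^*,G\rangle|^2\ge n^{-\varepsilon'}\eta^{-2}\quad\text{uniformly in }\lambda\in\mathcal I.\tag{A.21}$$

To conclude, write $\langle W^*,G\rangle=\sum_is_i/(\lambda_i-z)$, where $\sum_is_i^2\le\|W^*\|_F^2$. Fix an interval $\mathcal I'$ in the interior of $\mathcal S$ that extends $\mathcal I$ slightly on both sides. The eigenvalues outside $\mathcal I'$ contribute at most $Cp^{1/2}\|W^*\|_F$. For those in $\mathcal I'$, w.o.p.,
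$$\int_{\mathbb R}\Big|\sum_i\frac{s_i}{\lambda_i-\lambda-\mathrm i\eta}\Big|^2d\lambda=\sum_{i,l}\frac{4\pi\eta\,s_is_l}{(\lambda_i-\lambda_l)^2+4\eta^2}\le Cn\sum_is_i^2 .$$
Indeed, the $i$th row sum of this kernel is at most $2\pi\operatorname{Im}\operatorname{tr}G(\lambda_i+2\mathrm i\eta)$, which is at most $Cn$ by Lemma 2. Integrating (A.21) over $\mathcal I$ now gives
$$\mathbb E\|W^*\|_F^2\ge c_0n^{-1-\varepsilon'}\eta^{-2}=c_0n^{1-\varepsilon/2-\varepsilon'}/k^2,$$
which proves (A.19).

*Part* (ii). Give the columns of $U$ independent random signs. Given $\Lambda$, the matrix $U$ has density proportional to $\exp\{-\frac n2\operatorname{tr}(\Sigma^{-1}U\Lambda U^T)\}$ with respect to Haar measure.

Put $A=U^T\Sigma U$ and fix $i$. Let $\partial_l$ denote differentiation along the rotation $\dot u_i=u_l$, $\dot u_l=-u_i$, and put $\mathcal X=\sum_{l\ne i}A_{il}\partial_l$. Then $\partial_lA_{ii}=2A_{il}$ and $\partial_lA_{il}=A_{ll}-A_{ii}$. The log density has derivative $-n(\lambda_i-\lambda_l)u_i^T\Sigma^{-1}u_l$. Integration by parts gives $\mathbb E\,\mathcal Xg=-\mathbb E\,g\zeta$, where
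$$\zeta=\operatorname{tr}\Sigma-pA_{ii}-n\lambda_i+n\,u_i^T\Sigma^{-1}S\Sigma u_i .$$

The field $\mathcal X$ fixes $\Lambda$ and moves $U$ at speed at most $\|\Sigma\|$ in operator norm. So $|\mathcal X\zeta|\le Cn(1+\|S\|)$, and taking $g=\zeta$ gives $\mathbb E\zeta^2\le Cn$. Taking $g=A_{ii}-\phi_i(\Lambda)$ then gives
$$\Big(2\,\mathbb E\sum_{l\ne i}A_{il}^2\Big)^2\le Cn\,\mathbb E\big(A_{ii}-\phi_i(\Lambda)\big)^2 .$$
Sum over $i$, and use the Cauchy–Schwarz inequality and (A.13):
$$\mathbb E\|\Sigma^*-T\|_F^2\ge\frac{(\mathbb E\|T-\Sigma\|_F^2)^2}{Cnp}\ge c_0.$$
By (A.18), the proof is complete. $\square$
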